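# Finite Products of Proximity Operators in Hilbert Spaces: A Realization Theorem and the Optimal Rate of Asymptotic Regularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The half-space inequality that defines the class $\mathfrak T$ is lost when projections and resolvents are composed. We show that finite products of proximity operators satisfy an averaged version of it, taken along nearly reversible Markov chains. Conversely, every mapping that satisfies this version is realized by such a product on a larger Hilbert space, with an auxiliary variable that returns to its initial value. The inequality determines the number of factors up to a factor of 8, and the auxiliary variable cannot always be removed. As a consequence, a product $T$ of $k$ proximity operators with a fixed point $p$ satisfies $\|T^{n+1}x-T^nx\|\le 60k\|x-p\|/(n+1)$. The order is optimal in both $n$ and $k$. For cyclic projections onto nonempty closed convex sets, with no fixed point assumed, we obtain the optimal order $n^{-1/2}$.**

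***Index Terms*—Class $\mathfrak T$ mapping, Proximity operator, Equilibrium problem, Cyclic projections, Asymptotic regularity.**

## I. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We use the following kinds of mappings.

- $T$ is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha<1$. It is *firmly nonexpansive* if $2T-I$ is nonexpansive.
- $T:H\to H$ belongs to the *class $\mathfrak T$* if all its fixed points lie in $H(x,Tx)$ for every $x$, where $H(x,y)=\{z:\langle z-y,x-y\rangle\le0\}$.
- $T$ is a *proximity operator* if $T=(I+\partial g)^{-1}$ for a proper lower semicontinuous convex function $g$. Projections onto nonempty closed convex sets are examples.

In 2001, Bauschke and Combettes [2] based a general convergence theory on the class $\mathfrak T$. In 2010, Maingé [3] studied viscosity approximation for the relaxed mappings $T_w=(1-w)I+wT$. In 2013, Witthayarat and Kumam [1] considered

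$$x_{n+1}=\alpha_nP_{H(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n,$$

where $f$ is a contraction, $S_n\in\mathfrak T$, and $u_n$ is the image of $x_n$ under the resolvent of an equilibrium problem.

The half-space in this scheme is generated by a product of two mappings, and such a half-space need not contain their common fixed points. For example, projecting $x=(1,0)$ onto $\mathbb R(1,1)$ and then onto $\mathbb R(0,1)$ gives $y=(0,\frac12)$, and $0\notin H(x,y)$. We therefore ask which inequality describes a finite product, and what it implies for iteration.

For one proximity operator, the answer is cyclic monotonicity, by the work of Moreau [4] and Rockafellar [5]. When a fixed point exists, the displacement $\|T^{n+1}x-T^nx\|$ is $O(1/n)$ for one factor, by Brézis and Lions [6]. The same holds for two factors, which form a forward–backward iteration [7].

For any number of *linear* orthogonal projections, B. and F. Delyon [8] proved in 1999 a sector estimate for the numerical range. It again gives the order $1/n$; see [9], [10]. For three or more general convex sets, the best estimate known to us is $o(n^{-1/2})$, which holds for all averaged mappings with a fixed point. Without a fixed point, Bauschke [11] proved that the displacement of cyclic projections tends to zero, and Kohlenbach [12] gave a polynomial rate.

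In 2012, Baillon, Combettes and Cominetti [13] showed that cycles of three or more projections have no variational characterization. Recently, Goujon [14] proved that compositions of orthant projections and nonexpansive affine maps approximate all nonexpansive maps between Euclidean spaces; see also [15]. So one should look for an inequality that depends on the number of factors.

We propose the inequality

$$\sum_{l,m}c_{lm}\langle T_wx_m-T_wx_l,\;x_l-T_wx_l\rangle\le0,\qquad w=\frac{1+\varepsilon}2. \tag{1}$$

It says that $T_wx_m\in H(x_l,T_wx_l)$ holds on average. The weights $c_{lm}$ range over stationary Markov chains that are reversible up to $\varepsilon$, in the sense of Definition II.1. We prove the following.

- Inequality (1) characterizes the mappings realized by finitely many proximity operators with an auxiliary variable. The number of factors is of order $1/\varepsilon$ (Theorem III.2). For cycles of length $k\ge3$, the exact constant is $\tan(\pi/k)$ (Theorem III.3).
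- If $T$ satisfies (1), then for $0<r<1$ the mapping $rT$ is the restriction of a product of proximity operators, with no auxiliary variable. The number of factors grows like $\log\frac1{1-r}$ as $r\to1$, and this order is optimal (Theorems III.2 and III.5).
- A self-mapping that satisfies (1) and has a fixed point has displacement $o(1/n)$, with an explicit $O(1/n)$ bound (Theorem III.6).

Several ideas are borrowed. The sector condition comes from the theory of Markov processes [16]. Duality between Markov chains and maps into Hilbert space appears in Ball's work [17]. Angle-bounded and $n$-cyclically monotone operators [18] are earlier classes lying between monotone operators and subdifferentials. The path in Theorem III.2 modifies a motion of Alexander [19]. The example in Theorem III.5 is a cyclic overlap of the kind excluded by Edelsbrunner's acyclicity theorem [20].

## II. Preliminaries

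Domains are nonempty. Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product, and $i$ is the imaginary unit.

A finite square matrix $c=(c_{lm})$ is *balanced* if $c_{lm}\ge0$ and $\sum_mc_{lm}=\sum_mc_{ml}$ for each $l$. For families $u=(u_l)$ and $v=(v_l)$ in a Hilbert space, put

$$[u,v]=\sum_{l,m}c_{lm}\langle u_l,v_l-v_m\rangle .$$

The symmetric and antisymmetric parts of this form are

$$(u,v)_c=\tfrac12\sum c_{lm}\langle u_l-u_m,v_l-v_m\rangle,\qquad \{u,v\}=\tfrac12\sum c_{lm}\big(\langle v_l,u_m\rangle-\langle u_l,v_m\rangle\big).$$

We write $|u|_c=(u,u)_c^{1/2}$.

**Definition II.1.** A balanced matrix is *$\varepsilon$-sectorial* if $|\{u,v\}|\le\varepsilon|u|_c|v|_c$ for all real families $u,v$.

By taking coordinates and using the Cauchy–Schwarz inequality, the same bound then holds for families in any Hilbert space.

**Definition II.2.** Let $D$ be a set. A pair of maps $a,b:D\to H$ is *$\varepsilon$-monotone* if $[b,a]\ge0$ for every finite family of points of $D$ and every $\varepsilon$-sectorial matrix.

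For $D\subset H$ and $0<\varepsilon\le1$, a mapping $T:D\to H$ belongs to $\mathfrak S_\varepsilon$ if the pair

$$a=T_w=I-wb,\qquad b=I-T,\qquad w=(1+\varepsilon)/2,$$

is $\varepsilon$-monotone. This is inequality (1). Equivalently, $[b,x]\ge w|b|_c^2$.

The classes $\mathfrak S_\varepsilon$ increase as $\varepsilon$ decreases.

For a map $u$ on $D$, write $\Delta u=u(y)-u(x)$. Symmetric weights on two points show that each $T\in\mathfrak S_\varepsilon$ satisfies

$$0\le2\langle\Delta b,\Delta a\rangle=\|y-x\|^2-\|\Delta T\|^2-\varepsilon\|\Delta b\|^2. \tag{2}$$

In particular, $T$ is nonexpansive.

**Definition II.3.** A mapping $T:D\to H$ is *$k$-realizable* if there are a Hilbert space $K$ and proximity operators $P_1,\dots,P_k$ on $H\oplus K$ such that for each $x\in D$ there is $\xi\in K$ with

$$P_k\cdots P_1(x,\xi)=(Tx,\xi).$$

It is *$k$-factorable* if one can always take $\xi=0$.

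For real functions $\kappa,\kappa'$ on $D\times D$, write $\kappa\preceq\kappa'$ if there is $\chi:D\to\mathbb R$ such that

$$\kappa(x,y)\le\kappa'(x,y)+\chi(y)-\chi(x)\quad\text{for all }x,y\in D.$$

Write $\kappa\simeq\kappa'$ if equality holds for some $\chi$. The terms in $\chi$ cancel when summed with balanced weights. We often use

$$\langle u(x),\Delta u\rangle\simeq-\tfrac12\|\Delta u\|^2. \tag{3}$$

The next lemma is Rockafellar's construction [5].

**Lemma II.4.** *Let $z,v$ map $D$ into a Hilbert space. Then $\langle v(x),\Delta z\rangle\preceq0$ if and only if there is a proper lower semicontinuous convex $g$ with $v(x)\in\partial g(z(x))$ for all $x$. Equivalently, a single proximity operator sends $z(x)+v(x)$ to $z(x)$ for all $x$. In this case $[v,z]\ge0$ for all balanced weights.*

*Proof:* Given $g$, take $\chi=g\circ z$. Given $\chi$, put
$$g(\cdot)=\sup_x\{\chi(x)+\langle v(x),\cdot-z(x)\rangle\}.$$
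At $z(y)$ the supremum is attained for $x=y$, so $v(y)\in\partial g(z(y))$. The last assertion follows by summation. ■

Let $C\subset H$ be nonempty, closed and convex. For an equilibrium bifunction $F:C\times C\to\mathbb R$, the standard assumptions are:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $F(\cdot,y)$ is upper semicontinuous along segments;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $\lambda>0$ and $x\in H$, there is then a unique $u=R_\lambda x\in C$ such that $\lambda F(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The resolvent $R_\lambda$ is firmly nonexpansive [21].

We call $F$ *$\varepsilon$-monotone* if $\sum c_{lm}F(u_l,u_m)\le0$ for all finite families in $C$ and all $\varepsilon$-sectorial $c$. For $\varepsilon=0$ this is (A2). It holds for every $\varepsilon$ when $F(x,y)=g(y)-g(x)$. It holds with $\varepsilon=\mu/L$ when $F(x,y)=\langle Ax,y-x\rangle$ and $A$ is $\mu$-strongly monotone and $L$-Lipschitz, since $[Au,u]\ge(\mu-\varepsilon L)|u|_c^2$.

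**Lemma II.5.** *Let $\varepsilon,\varepsilon_j\in(0,1]$.*

1. *Every proximity operator belongs to $\mathfrak S_1$.*
2. *If $F$ satisfies (A1)–(A4) and is $\varepsilon$-monotone, then $R_\lambda\in\mathfrak S_\varepsilon$.*
3. *Every $\alpha$-contraction belongs to $\mathfrak S_{(1-\alpha)/3}$.*
4. *If $T_j:H\to H$ belongs to $\mathfrak S_{\varepsilon_j}$ and $\sum_{j=1}^k2\varepsilon/(\varepsilon+\varepsilon_j)\le1$, then $T_k\cdots T_1\in\mathfrak S_\varepsilon$.*

*Proof:* For 1, Lemma II.4 gives $[b,x-b]\ge0$. For 2, the same inequality follows by summing $\langle b_l,u_l-u_m\rangle\ge-\lambda F(u_l,u_m)$, where $u_l=R_\lambda x_l$.

For 3, with $\varepsilon=(1-\alpha)/3$, we have
$$2[b,x]-|b|_c^2=|x|_c^2-|Tx|_c^2-2\{Tx,x\}\ge(1-\alpha^2-2\varepsilon\alpha)|x|_c^2\ge\varepsilon(1+\alpha)^2|x|_c^2\ge\varepsilon|b|_c^2 .$$

For 4, the hypothesis implies $\varepsilon\le\varepsilon_j$. Put $z_j=T_j\cdots T_1x$, $d_j=z_{j-1}-z_j$ and $s_j=|d_j|_c$, so that $b=\sum d_j$. For $\varepsilon$-sectorial weights,

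$$\begin{aligned}[b,x]&=\sum_j[d_j,z_{j-1}]+\sum_{j'<j}[d_j,d_{j'}]\\&\ge\sum_j\frac{1+\varepsilon_j}2s_j^2+\sum_{j'<j}\big((d_j,d_{j'})_c-\varepsilon s_js_{j'}\big)\\&=\frac12|b|_c^2+\frac12\sum_j(\varepsilon+\varepsilon_j)s_j^2-\frac\varepsilon2\Big(\sum_js_j\Big)^2 .\end{aligned}$$

By the Cauchy–Schwarz inequality, the middle term is at least $\varepsilon(\sum s_j)^2$. Since $\sum s_j\ge|b|_c$, we obtain $[b,x]\ge w|b|_c^2$. ■

## III. Main result

**Lemma III.1.** *Let $\varepsilon>0$ and let $a,b:D\to H$ be $\varepsilon$-monotone. Then there are a complex Hilbert space $E$ and a map $W:D\to E$ such that*

$$\langle b(x),\Delta a\rangle\preceq\langle iW(x),W(y)\rangle-\frac\varepsilon2\|\Delta W\|^2\simeq\langle(\varepsilon+i)W(x),\Delta W\rangle. \tag{4}$$

*This remains true when a constant is added to $W$, and it implies*

$$\varepsilon\|\Delta W\|^2\le\langle\Delta b,\Delta a\rangle. \tag{5}$$

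*Proof:* The second relation in (4) follows from (3). Adding a constant $e$ to $W$ changes $\langle iW(x),W(y)\rangle$ by $\langle ie,\Delta W\rangle$, which is absorbed in $\chi$. Adding the inequalities for $(x,y)$ and $(y,x)$ gives (5). It remains to construct $W$.

Fix a finite set $S=\{x_1,\dots,x_N\}\subset D$. Let $\mathcal K$ consist of the matrices $\kappa$ such that

$$\kappa_{lm}\le\chi_m-\chi_l+\langle iW_l,W_m\rangle-\tfrac\varepsilon2\|W_l-W_m\|^2$$

for some real numbers $\chi_l$ and some vectors $W_l$ in a complex Hilbert space. Direct sums and scaling show that $\mathcal K$ is a convex cone.

Let $c$ belong to its polar cone. Taking $W=0$ shows that $c$ is nonnegative and balanced. Taking $W=u+iv$ with real $u,v$ gives
$$-2\{u,v\}\le\varepsilon(|u|_c^2+|v|_c^2).$$
Replacing $(u,v)$ by $(\pm tu,v/t)$ and optimizing over $t>0$ shows that $c$ is $\varepsilon$-sectorial. Hence
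$$\sum c_{lm}\langle b(x_l),a(x_m)-a(x_l)\rangle=-[b,a]\le0.$$
By the bipolar theorem, the first relation in (4) can be satisfied on $S$ up to any additive error $\eta\in(0,1)$.

Fix $x_*\in D$, consider sets $S\ni x_*$, and normalize $W(x_*)=0$ and $\chi(x_*)=0$. The inequalities for $(x,x_*)$ and $(x_*,x)$ bound $|\chi(x)|$ and $\|W(x)\|$ independently of $S$ and $\eta$. Extend $\chi$ and $W$ by zero outside $S$.

By Tychonoff's theorem, the functions $\chi$ and the complex Gram kernels of $W$ converge pointwise along a subnet as $S$ increases and $\eta\to0$. The limit kernel is positive semidefinite, so it is the Gram kernel of a map into a complex Hilbert space. This map satisfies (4). ■

We record one consequence. Suppose that $\zeta,\zeta'\in\mathbb C$ satisfy

$$(\zeta'-\zeta)\overline{\zeta'}=\mu+i\tau,\qquad\tau\ge0,\quad\mu\le\varepsilon\tau. \tag{6}$$

Then (4) and (3) give

$$\tau\langle b(x),\Delta a\rangle+\langle(\zeta-\zeta')W(x),\zeta'\Delta W\rangle\preceq(\varepsilon\tau-\mu)\langle W(x),\Delta W\rangle\preceq0. \tag{7}$$

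Thus a rotation of $W$ compensates for the failure of cyclic monotonicity.

**Theorem III.2.** *Let $D\subset H$ and $T:D\to H$. Then $T$ is $k$-realizable for some $k$ if and only if $T\in\mathfrak S_\varepsilon$ for some $\varepsilon\in(0,1]$. More precisely:*

1. *If $T$ is $k$-realizable, then $T\in\mathfrak S_{1/(2k-1)}$.*
2. *If $T\in\mathfrak S_\varepsilon$, then $T$ is $\lceil4/\varepsilon\rceil$-realizable, with $\xi$ a Lipschitz function of $x$.*
3. *If $T\in\mathfrak S_\varepsilon$ and $0<r<1$, then $rT$ is $k$-factorable for some*
$$k\le3+\frac{17}{\varepsilon^2}\log\frac5{\varepsilon(1-r)}.$$

*Proof:* **Step 1.** We prove 1. By Lemma II.5, $P_k\cdots P_1\in\mathfrak S_{1/(2k-1)}$. Its displacement at $(x,\xi)$ is $(x-Tx,0)$. Its defining inequality at such points is therefore the defining inequality for $T$.

**Step 2.** We construct a single factor. Let $T\in\mathfrak S_\varepsilon$, and take $a,b$ from Definition II.2 and $W$ from Lemma III.1. By (2) and (5),

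$$\|\Delta b\|^2+\|\Delta W\|^2\le\Big(4+\frac1{2\varepsilon}\Big)\|y-x\|^2\le\frac5\varepsilon\|y-x\|^2. \tag{8}$$

Fix $\eta>0$ and $\gamma\ge0$. For $t\in[0,1]$ and $\zeta\in\mathbb C$, put

$$s(t)=\sqrt{\eta+(1+\gamma)t-t^2},\qquad Z_{t,\zeta}(x)=\big(x-tb(x),\,s(t)b(x),\,\zeta W(x)\big)\in H\oplus H\oplus E .$$

Let $t'=t+\tau\le1$, $s=s(t)$ and $s'=s(t')$. We claim that a proximity operator sends $Z=Z_{t,\zeta}$ to $Z'=Z_{t',\zeta'}$ whenever (6) holds and

$$(s-s')^2\le\tau(\varepsilon-\gamma-\tau). \tag{9}$$

Indeed, $I-t'b=a+(w-t')b$. So $\langle Z(x)-Z'(x),\Delta Z'\rangle$ equals the left side of (7) plus $\nu\langle b(x),\Delta b\rangle$, where

$$\nu=\tau(w-t')+(s-s')s'=\tfrac12\big(\tau(\varepsilon-\gamma-\tau)-(s-s')^2\big)\ge0 .$$

The claim follows from (7), (3) and Lemma II.4. By homogeneity, a proximity operator also sends $rZ$ to $rZ'$.

**Step 3.** We prove 2. Take $k=\lceil4/\varepsilon\rceil\ge4$, $\eta=1$, $\gamma=0$, and

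$$t_j=\frac jk,\qquad\zeta_j=\frac{e^{2\pi ij/k}}{\sqrt{k\sin(2\pi/k)}} .$$

Then $\tau=1/k$ and $(\zeta_j-\zeta_{j-1})\overline{\zeta_j}=\tau(\tan(\pi/k)+i)$. Since $\tan(\pi/k)\le4/k\le\varepsilon$, condition (6) holds. The function $s(t)$ is $\frac12$-Lipschitz and $\tau\le\varepsilon/4$, so (9) holds.

Thus $k$ proximity operators carry $(x,b(x),\zeta_0W(x))$ to $(Tx,b(x),\zeta_0W(x))$. The auxiliary variable is Lipschitz by (8).

**Step 4.** We prove 3. Take $\eta=\varepsilon(1-r)/5$, $\gamma=\varepsilon/2$, $t_0=0$ and $\zeta_0=\sqrt\eta$. For $Z(x)=(x,0,0)$ and $Z'=rZ_{0,\zeta_0}$, relations (3) and (8) give

$$\langle Z(x)-Z'(x),\Delta Z'\rangle\simeq-\frac r2\Big((1-r)\|y-x\|^2-r\eta\big(\|\Delta b\|^2+\|\Delta W\|^2\big)\Big)\le0 .$$

Lemma II.4 provides the first factor.

Put $\theta=\varepsilon/4$. While $t_j<1$, define

$$\theta_j=\min\Big\{\theta,\frac{1-t_j}{|\zeta_j|^2}\Big\},\quad\tau=\theta_j|\zeta_j|^2,\quad t_{j+1}=t_j+\tau,\quad\zeta_{j+1}=(1+i\theta_j)\zeta_j .$$

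Then (6) holds with $\mu=\theta_j\tau$. Induction gives $|\zeta_j|^2\le\eta+\theta t_j\le1$.

To check (9), put $\sigma=\eta+\varepsilon t_j/2\le1$. We have $\tau\le\varepsilon\sigma/4$, both $s^2$ and $s'^2$ are at least $\sigma$, and $|s^2-s'^2|\le3\tau/2$. Therefore

$$(s-s')^2\le\frac{9\tau^2}{16\sigma}\le\frac{\varepsilon\tau}4\le\tau\Big(\frac\varepsilon2-\tau\Big).$$

Every step except possibly the last multiplies $|\zeta_j|^2$ by $1+\theta^2$, and $\log(1+\theta^2)\ge\varepsilon^2/17$. So $t=1$ is reached after at most $1+17\varepsilon^{-2}\log(1/\eta)$ steps. A final orthogonal projection onto the first summand gives $(rTx,0,0)$. ■

For cycles, the correspondence is exact for each $k$.

**Theorem III.3.** *Let $k\ge3$. A pair $a,b:D\to H$ is $\tan(\pi/k)$-monotone if and only if there are proximity operators $P_1,\dots,P_k$ on a Hilbert space containing $H$ such that, for each $x\in D$, the system*

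$$z_j=P_j\big(z_{j-1}+b(x)\big)\quad(1\le j\le k),\qquad z_k=z_0,\qquad\frac1k\sum_{j=1}^kz_j=a(x)$$

*has a solution.*

*Proof:* Suppose that the pair is $\tan(\pi/k)$-monotone. Put $\zeta_j=e^{2\pi ij/k}/\sqrt{\sin(2\pi/k)}$ and $z_j=(a,\zeta_jW)$. These points have mean $(a,0)$, and (6) holds with $\tau=1$. Now (7) and Lemma II.4 give the operators $P_j$.

Conversely, choose a solution for each $x$, and let $c$ be $\tan(\pi/k)$-sectorial. Adding the inequalities $[z_{j-1}+b-z_j,z_j]\ge0$ gives

$$k[b,a]\ge\sum_j[z_j-z_{j-1},z_j].$$

To show that the right side is nonnegative, it suffices to treat each real coordinate separately. Extend $[\cdot,\cdot]$ sesquilinearly, and expand $z_j=\sum_{m=0}^{k-1}e^{2\pi ijm/k}\hat z_m$. The sum equals

$$k\sum_{m=1}^{k-1}(1-e^{-2\pi im/k})[\hat z_m,\hat z_m].$$

In each nonzero term, the argument of the first factor is at most $\pi/2-\pi/k$ in absolute value. That of the second is at most $\pi/k$, by the sector condition. So each term has nonnegative real part. ■

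**Corollary III.4.** *Every $T:D\to H$ in $\mathfrak S_\varepsilon$ extends to a mapping $H\to H$ in $\mathfrak S_\varepsilon$.*

*Proof:* By (4) and Lemma II.4, there is a proper lower semicontinuous convex $g$ on $H\oplus E$ such that, on $D$,

$$(b,-(\varepsilon+i)W)\in\partial g(a,W). \tag{10}$$

The bounded linear operator $\Lambda(a,W)=(a/w,(\varepsilon+i)W)$ is strongly monotone. Hence $\partial g+\Lambda$ is maximally and strongly monotone, and its inverse is single-valued and everywhere defined [22].

For $x\in H$, put $(a,W)=(\partial g+\Lambda)^{-1}(x/w,0)$ and $b=(x-a)/w$. This extends the original maps and preserves (10). For $\varepsilon$-sectorial weights, Lemma II.4 gives
$$[b,a]\ge\varepsilon|W|_c^2+\{iW,W\}\ge0.$$
Thus $I-b$ is the required extension. ■

The next result shows that the auxiliary variable and the logarithm in Theorem III.2 are both needed.

**Theorem III.5.** *There are a mapping $T:\mathbb R^2\to\mathbb R^2$ in $\mathfrak S_{1/20}$ and constants $c_0>0$, $r_0\in(0,1)$ with the following properties. The mapping $T$ is not $k$-factorable for any $k$. If $r_0\le r<1$ and $rT$ is $k$-factorable, then $k\ge c_0\log\frac1{1-r}$.*

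*Proof:* **Step 1.** We construct $T$. Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{2\pi i/3}$ and $t=\varepsilon=1/20$. For $j$ modulo $3$, let $D_j=\{\omega^j,2\omega^{j+1}\}$. On $D=D_0\cup D_1\cup D_2$, define $T=I-b$, where

$$b=\frac{t(1+i)\omega^j}{1-\omega}\quad\text{on }D_j .$$

The value of $b$ on $D_j$ minus its value on $D_{j+1}$ is $n_j=t(1+i)\omega^j$. The function $\langle n_j,\cdot\rangle/t$ takes the values $1$ and $\sqrt3-1$ on $D_j$, both above $0.6$. On $D_{j+1}$ it takes the values $(\sqrt3-1)/2$ and $-1-\sqrt3$, both below $0.4$.

Take points $x_l\in D$ and $\varepsilon$-sectorial weights. Let $A$ be the total weight of the pairs leading from some $D_j$ to $D_{j+1}$, and let $B$ be the total weight in the opposite direction. The sector condition, applied to $u+iv=\omega^j$ on $D_j$, gives $|A-B|\le\sqrt3\,\varepsilon(A+B)$. By balance,

$$[b,x]=\sum c_{lm}\langle b_m-b_l,x_m\rangle\ge t(0.6B-0.4A)\ge t\Big(0.1-\frac{\sqrt3}2\varepsilon\Big)(A+B)\ge t^2(A+B)=|b|_c^2 .$$

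So $T\in\mathfrak S_{1/20}$. Extend it to the plane by Corollary III.4.

**Step 2.** Suppose that $rT$ is $k$-factorable, where $0<r\le1$. Write $Z_j=P_j\cdots P_1$ on $D$, and put

$$U_j=\max_{x\in D}\|Z_j(x)-Z_j(1)-(x-1)\|,\qquad U_0=0 .$$

Fix $j$, and put $d=Z_{j-1}-Z_j$, $Z=Z_{j-1}-Z_{j-1}(1)+1$ and $U=U_{j-1}$. Thus $\|Z(x)-x\|\le U$ on $D$. Lemma II.4, relation (3) and the identity $\langle d(x),\Delta Z\rangle\simeq-\langle\Delta d,Z(y)\rangle$ give

$$\tfrac12\|\Delta d\|^2\preceq\langle\Delta d,Z(y)\rangle. \tag{11}$$

Let $f_m=d(2\omega^m)-d(\omega^m)$ and $g_m=d(2\omega^{m+1})-d(\omega^m)$. Over the whole product, the squared distance between the two points of $D_m$ falls from $7$ to $7r^2$. Firm nonexpansiveness therefore gives $\|g_m\|\le\gamma:=\sqrt{14(1-r)}$.

Sum (11) with weight $2$ on each pair $(2\omega^m,\omega^m)$, and weight $1$ on each of the pairs $(\omega^m,2\omega^m)$ and $(\omega^m,2\omega^{m+1})$. These weights are balanced, so

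$$\tfrac32\sum_m\|f_m\|^2\le\sum_m\langle f_m,Z(2\omega^m)-2Z(\omega^m)\rangle+\sum_m\langle g_m,Z(2\omega^{m+1})\rangle .$$

With $M=\max_m\|f_m\|$, this gives $\frac32M^2\le9UM+3\gamma(2+U)$. Hence $M\le6U+\sqrt{2\gamma(2+U)}$.

The pairs defining $f_m$ and $g_m$ form a hexagon through $D$, so $U_j\le U+3(M+\gamma)$. Thus, for an absolute constant $C_0>1$,

$$U_j+(1-r)^{1/4}\le C_0\big(U_{j-1}+(1-r)^{1/4}\big).$$

It follows that $U_k\le C_0^k(1-r)^{1/4}$.

On the other hand, $U_k$ depends only on $r$, is continuous in $r$, and equals $\sqrt2/20$ at $r=1$. This excludes $r=1$ and gives the lower bound for $r$ near $1$. ■

We now turn to iteration.

**Theorem III.6.** *Let $T:D\to D$ belong to $\mathfrak S_\varepsilon$, let $x_0\in D$ and $x_n=T^nx_0$, and put $\rho_n=\operatorname{diam}\{x_0,\dots,x_{n+1}\}$. Then*

$$\|x_{n+1}-x_n\|\le\frac{15\rho_n}{\varepsilon(n+1)}\qquad(n\ge0). \tag{12}$$

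*If $T$ has a fixed point $p$, then $\rho_n\le2\|x_0-p\|$, and moreover $n\|x_{n+1}-x_n\|\to0$.*

*Proof:* Write $a_j,b_j,W_j,\chi_j$ for the values at $x_j$, where $\chi$ is the function in the first relation of (4). Put

$$\beta_j=\|b_j\|=\|x_j-x_{j+1}\|,\qquad\delta_j=\|b_j-b_{j+1}\|,\qquad\omega_j=\|W_j-W_{j+1}\| .$$

**Step 1.** By (2) and (5),

$$2\varepsilon\omega_j^2+\varepsilon\delta_j^2\le\beta_j^2-\beta_{j+1}^2. \tag{13}$$

In particular, $\beta_j$ is nonincreasing. Since $a_j-a_{j+1}=b_{j+1}+(1-w)(b_j-b_{j+1})$, we have

$$\langle b_{j+1},a_j-a_{j+1}\rangle=\beta_{j+1}^2+\frac{1-w}2(\beta_j^2-\beta_{j+1}^2-\delta_j^2)\ge\beta_{j+1}^2-\frac{\delta_j^2}4 .$$

Apply (4) to $(x_{j+1},x_j)$, and use $\langle iW_j,W_j\rangle=0$. This gives

$$\beta_{j+1}^2\le\chi_j-\chi_{j+1}+\omega_j\|W_j\|+\delta_j^2/4. \tag{14}$$

**Step 2.** Let $s\ge0$, $h\ge1$ and $s+h\le n$. Translate $W$, adjusting $\chi$, so that $W_s=0$. The points $a_s$ and $a_{s+h}$ lie in the convex hull of $x_0,\dots,x_{n+1}$. Hence (4) for $(x_s,x_{s+h})$ gives $\chi_s-\chi_{s+h}\le\beta_s\rho_n$. With sums over $s\le j<s+h$, we also have

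$$\sum\omega_j\|W_j\|\le\frac12\Big(\sum\omega_j\Big)^2\le\frac h2\sum\omega_j^2 .$$

Summing (14) and using (13), we obtain

$$h\beta_{s+h}^2\le\beta_s\rho_n+\frac h{4\varepsilon}(\beta_s^2-\beta_{s+h}^2).$$

If $h\beta_s\ge2\rho_n$, this yields $\beta_{s+h}^2\le\frac{1+2\varepsilon}{1+4\varepsilon}\beta_s^2\le(1-2\varepsilon/5)\beta_s^2$. Therefore

$$\beta_{s+h}\le(1-\varepsilon/5)\beta_s. \tag{15}$$

**Step 3.** We prove (12). We may assume $\beta_n>0$. Put $s_0=0$ and, while $s_j\le n$, put $s_{j+1}=s_j+\lceil2\rho_n/\beta_{s_j}\rceil$. Since $\beta_{s_j}\le\rho_n$, each increment is at most $3\rho_n/\beta_{s_j}$.

Choose $m$ with $s_m\le n<s_{m+1}$. By (15),

$$n+1\le\sum_{j=0}^m\frac{3\rho_n}{\beta_{s_j}}\le\frac{3\rho_n}{\beta_{s_m}}\sum_{j=0}^m\Big(1-\frac\varepsilon5\Big)^{m-j}\le\frac{15\rho_n}{\varepsilon\beta_n}.$$

**Step 4.** Let $Tp=p$. Nonexpansiveness gives $\rho_n\le2\|x_0-p\|$, so $\beta_n=O(1/n)$.

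Now translate $W$ so that $W(p)=0$, and put $e_j=\langle b_j,a_j-p\rangle$. By (2) and (5),

$$\varepsilon\|W_j\|^2\le e_j\le\tfrac12\big(\|x_j-p\|^2-\|x_{j+1}-p\|^2\big).$$

Thus $\sum e_j<\infty$. Applying (4) to $(p,x_j)$ and $(x_j,p)$ gives $0\le\chi_j-\chi(p)\le e_j$. Sum (14) over $j\ge s$, and use (13) and the Cauchy–Schwarz inequality:

$$\sum_{j>s}\beta_j^2\le e_s+\frac{\beta_s}\varepsilon\Big(\sum_{j\ge s}e_j\Big)^{1/2}+\frac{\beta_s^2}{4\varepsilon}.$$

Choose $s\in[n,2n]$ that minimizes $e_s$. The right side is then $o(1/n)$, and the left side is at least $n\beta_{3n}^2$. Since $\beta_n$ is nonincreasing, $n\beta_n\to0$. ■

**Corollary III.7.** *Let $P_1,\dots,P_k$ be proximity operators on $H$, let $T=P_k\cdots P_1$, and let $x_n=T^nx_0$.*

1. *If $Tp=p$, then $\|x_{n+1}-x_n\|=o(1/n)$ and*
$$\|x_{n+1}-x_n\|\le\frac{60k\|x_0-p\|}{n+1}.$$
2. *If each $P_j$ is the projection onto a nonempty closed convex set $C_j$, then, whether or not $T$ has a fixed point,*
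$$\|x_{n+1}-x_n\|\le\frac{60k}{\sqrt{n+1}}\Big(\sum_j\operatorname{dist}(x_0,C_j)^2\Big)^{1/2}.$$
3. *In the setting of 2, if $p\in\bigcap_jC_j$, then*
$$\max_j\operatorname{dist}(x_n,C_j)\le\frac{11k\|x_0-p\|}{\sqrt{n+1}}.$$
4. *Let $F$ satisfy (A1)–(A4) and be $\varepsilon$-monotone, with $0<\varepsilon\le1$. For every $\lambda>0$, assertion 1 holds for $TR_\lambda$ in place of $T$, with $k+1/\varepsilon$ in place of $k$.*

*Proof:* By Lemma II.5, $T\in\mathfrak S_{1/(2k)}$ and $TR_\lambda\in\mathfrak S_{1/(2k+2/\varepsilon)}$. So 1 and 4 follow from Theorem III.6.

For 2, place the origin at $x_0$ and put $q_j=P_j0$. For any $z$, the vector $d=z-P_jz$ satisfies $\langle d,P_jz\rangle\ge\langle d,q_j\rangle$. Hence

$$\|z\|^2\ge\|P_jz\|^2+2\langle d,q_j\rangle+\|d\|^2\ge\|P_jz\|^2-\|q_j\|^2 .$$

It follows that $\rho_n^2\le4(n+1)\sum\|q_j\|^2$, and (12) applies.

For 3, let $d_1,\dots,d_k$ be the displacements in the sweep from $x_n$ to $x_{n+1}$. Then

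$$\operatorname{dist}(x_n,C_j)^2\le k\sum_m\|d_m\|^2\le k\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big)\le2k\|x_0-p\|\,\|x_{n+1}-x_n\| .$$

Now use 1. ■

## IV. Numerical test

The following examples have closed-form iterates and show that the displacement estimates are sharp. As before, $\beta_n=\|x_{n+1}-x_n\|$.

**Example 1.** Let $k\ge2$ and $0<\delta<1$. In $\mathbb C^2$, let $P_j$ be the projection onto the complex line through

$$v_j=\big(\sqrt{1-\delta},\ \sqrt\delta\,e^{2\pi ij/k}\big).$$

Then $P_jv_{j-1}=zv_j$, where $z=1-\delta+\delta e^{-2\pi i/k}$. The only fixed point of the product is $0$, and the unit vector $x_0=v_0$ gives $\beta_n=|1-z^k|\,|z|^{kn}$. For large $n$, choose $\delta=1/(2kn\sin^2(\pi/k))$. Then

$$n\beta_n\longrightarrow\frac1{e\sin(\pi/k)}\ge\frac k{\pi e}.$$

So the order $k/n$ in Corollary III.7(1) is optimal.

**Example 2.** Take two lines through the origin of the plane at an angle $\theta$, where $\sin^2\theta=1/(n+1)$. Start on the second line, at distance $1$ from the first. Then
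$$\beta_n=\sin\theta\cos^{2n}\theta\ge\frac1{e\sqrt{n+1}}.$$
So the order $n^{-1/2}$ in Corollary III.7(2) is optimal.

**Example 3.** On $\ell^2(\mathbb C)$, let $(Ax)_m=ix_m/\sqrt m$ and $F(x,y)=\langle Ax,y-x\rangle$. This bifunction satisfies (A1)–(A4). Its resolvent $R_1=(I+A)^{-1}$ belongs to $\mathfrak T$ and fixes $0$. Starting at the $n$th unit vector gives
$$n\beta_n=\sqrt n\,(1+1/n)^{-(n+1)/2},$$
which is unbounded. By Theorems III.2 and III.6, this resolvent is not $k$-realizable for any $k$.

| $n$ | Example 1, $k=4$ | Example 3 |
|---|---|---|
| $10$ | 0.501 | 1.87 |
| $10^2$ | 0.518 | 6.05 |
| $10^3$ | 0.520 | 19.18 |
| $10^4$ | 0.520 | 60.65 |

Table 1. Values of $n\beta_n$ from the formulas above. The instance or the starting point depends on $n$.

## V. Conclusion

An averaged form of the class $\mathfrak T$ half-space inequality characterizes the mappings realized by finitely many proximity operators with an auxiliary variable. It also measures how many factors they need. Factorization without that variable is a strictly stronger property, which we have not characterized. It becomes possible after scaling by $r<1$, at an optimal logarithmic cost.

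The same inequality gives the optimal rate of asymptotic regularity for cyclic proximal methods with a fixed point, and for cyclic projections without that assumption. These rates concern the displacement and do not assert norm convergence of the iterates. The order $1/n$ extends to resolvents of $\varepsilon$-monotone equilibrium problems with $\varepsilon>0$, and Example 3 shows that (A1)–(A4) alone do not suffice.
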